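\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pO}{\textsf{Player~1}}
\newcommand{\pT}{\textsf{Player~2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ew}{\langle\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pref}{\mathrm{Pref}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\test}{\mathsf{test}}

\title{An exact criterion for time-aware uniformization\\ in finitely branching stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent stochastic game of infinite duration, one may ask which parts of the past a player can forget while still playing $\eps$-optimally. For countable arenas this question has mostly been answered one winning condition at a time. For deterministic strategies, Le Roux gave a general sufficient condition, assuming that the player remembers the time.

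This article gives a necessary and sufficient condition for randomized strategies. It covers every Borel winning condition over countably many colors and every time-aware memory structure, finite or not. Arenas are countable and finitely branching and may have uncolored edges; memory is updated deterministically, at colored edges only. A memory structure suffices in all such arenas if and only if, for every compact set of winning color sequences, its transitions can be charged tolls whose sum is bounded on that set and infinite on every losing sequence. In this model, it follows that a clock with finite memory can suffice only for $G_\delta$ conditions. The conditions for which a clock alone, or a clock with a given finite automaton, suffices are described explicitly. The criterion is strictly weaker than Le Roux's strong closedness and, for non-trivial prefix-independent conditions, strictly stronger than his intermediate closedness.
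\end{abstract}

\section{Introduction}

In the games of this article, two players choose actions concurrently, and possibly at random, for infinitely many rounds. Their choices and chance move a token through a countable, finitely branching arena. \pO{} wins if the colors met on the way form a sequence in a given Borel set $W$. She can come within $\eps$ of the value by consulting the whole past, and the question is how much of it she may forget.

Le Roux~\cite{LeRoux} studied this question for deterministic games and strategies under the name of \emph{uniformization}. An equivalence relation $\sim$ says which pasts must be treated alike. It is assumed to be time-aware, i.e.\ to relate only pasts of equal length, and to be closed by adding a suffix. He proved that winning strategies can be made to respect $\sim$ if $\sim$ is \emph{strongly $W$-closed}, and he noted that this is not a necessary condition. His theorem also says nothing about randomized strategies, which concurrent games usually require, and for which forgetting is known to be more costly~\cite{BF68,KMST19}.

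This article settles both points for $\eps$-optimal play, by a criterion that mentions neither games nor probabilities. Regard the classes of $\sim$ as the states of an infinite automaton that reads colors. Then $\sim$ suffices in all arenas if and only if the following holds.
\begin{quote}
For every compact $K\subseteq W$, the transitions can be given tolls in $[0,\infty]$ such that the sequences of $K$ pay at most $1$ in total, and the sequences outside $W$ pay $\infty$.
\end{quote}
(Payment may stop once victory is certain, see Section~\ref{sec:main}.) The same statement holds for non-deterministic time-aware automata. It thus also characterizes, for each $k$, the Borel conditions for which a clock and $k$ memory states suffice.

The criterion has several consequences. First, it comes with a gap: if it fails, there is a \emph{turn-based} arena of value at least $1/2$ in which the restricted strategies guarantee at most $1/3$. Second, a clock and finitely many memory states never suffice for a condition that is not $G_\delta$, even if the number of states may depend on the arena and on $\eps$. Third, the criterion becomes explicit when $\sim$ has boundedly many classes of each length, and such a $\sim$ suffices for one player if and only if it suffices for the other. Fourth, unlike in deterministic games, sufficient memories for two conditions can always be combined into one for their conjunction.

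Two conventions apply throughout. Some edges may be uncolored, although no infinite path consists of such edges; and memory is updated deterministically, at colored edges only. The positive results hold a fortiori without these conventions. The proofs of the negative results use them.

\paragraph*{Related works}

For deterministic turn-based games on infinite graphs, Ohlmann~\cite{Ohlmann} characterized positionality, in the presence of a neutral color, by well-ordered monotone universal graphs. Casares and Ohlmann~\cite{CO} extended this to memory that is not updated at uncolored edges, and the present convention is theirs. Theorem~\ref{thm:main} can be read as a stochastic, time-aware counterpart of these results, in which summable tolls take the place of well-orders. Bose et al.~\cite{Bose} gave a sufficient condition for a clock to suffice in finitely branching deterministic games.

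For finite stochastic arenas there are general results that lift strategies from one-player to two-player games, see~\cite{BORV} and, for their limits, \cite{DM}. Bordais, Bouyer and Le Roux~\cite{BBL} studied strategies that depend on the full sequence of colors and on the current state. Memory with a clock for mean payoff has been studied since the Big Match~\cite{BF68}, see~\cite{HIN}.

For countable stochastic arenas, the closest results concern individual conditions. Kiefer, Mayr, Shirmohammadi and Totzke showed that for the B\"uchi condition a clock does not suffice~\cite{KMST19} whereas a clock and one bit do~\cite{KMSTb}, and that for the co-B\"uchi condition a clock and finite memory do not suffice, see~\cite{KMSTr} and \cite[Section~7]{KMSTb}. Mayr and Munday~\cite{MM} treated quantitative conditions in countable Markov decision processes. The co-B\"uchi lower bound allows private memory that is updated at every round, so it is not subsumed by Theorem~\ref{thm:gdelta}; the latter, on the other hand, covers every Borel condition that is not $G_\delta$. I know of no earlier characterization that applies to all Borel conditions in countable stochastic games.

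Two ideas are borrowed in the proof of the main theorem. The reduction to compact sets is Martin's~\cite{Martin98}, as extended to stochastic games in~\cite{MS98}. Making a player choose from a menu that hides where she came from is Ohlmann's device~\cite{Ohlmann}. Here the menus are combined with fair lotteries, which force a strategy to reveal numerical prices rather than an order.

\paragraph*{Structure of the article}

Section~\ref{sec:main} states the three theorems and Section~\ref{sec:appl} their corollaries. Sections~\ref{sec:suff} and~\ref{sec:nec} prove the two directions of the criterion. Section~\ref{sec:closed} compares it with the closedness conditions of~\cite{LeRoux}, Section~\ref{sec:finite} deals with finite memory, and Section~\ref{sec:tight} discusses tightness.

\section{Main definitions and results}\label{sec:main}

\paragraph*{Definitions on game theory}

Throughout, $C$ is a non-empty countable set of {\bf colors}, and the {\bf winning condition} $W\subseteq C^\omega$ is Borel for the product of the discrete topologies. Elements of $C^*$ are {\bf words}, the empty one being $\ew$, and elements of $C^\omega$ are {\bf runs}. A run $x=x_1x_2\dots$ splits as $x_{\le n}x_{>n}$. The set of prefixes of the runs in $K$ is $\Pref(K)$; if $K$ is compact, it has finitely many words of each length. The {\bf residual} of a word $u$ is $u^{-1}W:=\{x\mid ux\in W\}$. The word is {\bf won} if its residual is $C^\omega$, and {\bf undecided} if its residual is neither $C^\omega$ nor empty. A run is undecided if all its prefixes are.

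An {\bf arena} has a countable set of states, one of which is initial. Each state $q$ has finite non-empty sets of actions $A_q$ for \pO{} and $B_q$ for \pT{}. Each pair of actions comes with its own finite set of outgoing edges and with a probability distribution on them. An edge has a target state, and it either carries a color or is {\bf silent}. No infinite path may consist of silent edges only. The arena is {\bf turn-based} if $A_q$ or $B_q$ is a singleton for every $q$.

{\bf Histories} and {\bf plays} are the finite and infinite paths from the initial state, and $\col$ maps them to their words and runs. A play is winning if its run is in $W$. A {\bf strategy} maps each history to a distribution on the player's actions at its last state, and it is pure if these distributions are Dirac. The {\bf guarantee} of a \pO{} strategy is the infimum, over all \pT{} strategies, of the probability of the winning plays. The {\bf value} of the arena is the supremum of the guarantees, and a strategy is {\bf $\eps$-optimal} if its guarantee is within $\eps$ of the value.

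\paragraph*{Definitions on memory and equivalence relations}

A {\bf skeleton} is a triple $S=(M,m_0,\Delta)$, where $m_0\in M$ and $\Delta\subseteq M\times C\times M$ is a set of transitions giving every pair $(m,c)$ a finite, non-zero number of successors. It is {\bf time-aware} if $M$ is the disjoint union of sets $M_n$ such that $m_0\in M_0$ and all transitions lead from some $M_n$ to $M_{n+1}$. An {\bf $S$-strategy} keeps a memory state in $M$, initially $m_0$, and its distribution on actions depends only on the current state and memory state. A silent edge leaves the memory unchanged. An edge $e$ of color $c$ changes $m$ into some $\mu(m,e)$ such that $(m,c,\mu(m,e))\in\Delta$. The function $\mu$ is part of the strategy.

There are two main examples of time-aware skeletons.
\begin{enumerate}
\item For $k\ge 1$, the skeleton $S_k$ has $M_n=\{n\}\times\{1,\dots,k\}$ and all possible transitions from $M_n$ to $M_{n+1}$. It stands for {\bf a clock and $k$ memory states}.
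\item In this article a {\bf constraint} is an equivalence relation $\sim$ on $C^*$ that is time-aware ($u\sim v$ implies $|u|=|v|$) and closed by adding a suffix ($u\sim v$ implies $uw\sim vw$). It is identified with the skeleton whose states are the classes $[u]$, starting from $[\ew]$, and whose transitions are the $([u],c,[uc])$. The corresponding strategies depend only on the current state and on the class of the current word. The {\bf class path} of a run $x$ is $[x_{\le0}],[x_{\le1}],\dots$ A constraint has {\bf bounded width} if the number of classes of each length is bounded.
\end{enumerate}
A family of skeletons {\bf suffices} for $W$ if, for every arena and every $\eps>0$, there is an $\eps$-optimal $S$-strategy for some $S$ in the family. A single skeleton is treated as a family of one.

Two runs $x,x'$ {\bf meet infinitely often} if $x_{\le n}\sim x'_{\le n}$ for infinitely many $n$. The first two properties of constraints below come from~\cite{LeRoux}.
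\begin{enumerate}
\item {\bf Strong $W$-closedness}: if $x\in W$ and for all $n$ there is a word $\gamma$ with $x_{\le n}\gamma\sim x'_{\le n+|\gamma|}$, then $x'\in W$.
\item {\bf $W$-closedness}: two runs that meet infinitely often are both in $W$ or both outside.
\item {\bf Essential $W$-closedness}: equivalent undecided words have the same residual, and two undecided runs that meet infinitely often are both in $W$ or both outside.
\end{enumerate}
The second property implies the third. They coincide when all words are undecided, e.g.\ when $W$ is prefix-independent and non-trivial, i.e.\ different from $\emptyset$ and $C^\omega$.

\paragraph*{Definitions on tolls}

Given a skeleton $S$, add a state $\top$ and the transitions $(m,c,\top)$ for all $m\in M\cup\{\top\}$ and $c\in C$. Paths in this graph start at $m_0$ unless stated otherwise. A {\bf toll function} $\kappa$ gives every transition a number in $[0,\infty]$, which is $0$ for the loops at $\top$. The toll of a path is the sum of the tolls of its transitions.

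Let $K\subseteq W$ be non-empty and compact. A {\bf certificate} for $K$ in $S$ consists of a toll function $\kappa$ and a map $\varphi:\Pref(K)\to M\cup\{\top\}$ with the following properties.
\begin{itemize}
\item[(C1)] Every infinite path of finite toll is labeled by a run in $W$.
\item[(C2)] For every $x\in K$, the states $\varphi(x_{\le0}),\varphi(x_{\le1}),\dots$ form a path labeled by $x$, of toll at most $1$.
\end{itemize}
The certificate is {\bf faithful} if $\varphi(u)=\varphi(v)\neq\top$ implies $u^{-1}W=v^{-1}W$.

\paragraph*{Main results}

\begin{theorem}\label{thm:main}
Let $W$ be Borel and let $\mathcal S$ be a non-empty family of time-aware skeletons. The following are equivalent.
\begin{enumerate}
\item\label{m1} $\mathcal S$ suffices for $W$.
\item\label{m2} In every turn-based arena of value at least $1/2$, some $S$-strategy with $S\in\mathcal S$ guarantees more than $1/3$.
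\item\label{m3} Every non-empty compact $K\subseteq W$ has a faithful certificate in some $S\in\mathcal S$.
\item\label{m4} Every non-empty compact $K\subseteq W$ has a certificate in some $S\in\mathcal S$.
\end{enumerate}
When they hold, the $\eps$-optimal $S$-strategies can be chosen pure in turn-based arenas.
\end{theorem}

\begin{theorem}\label{thm:closed}
Let $W$ be Borel and let $\sim$ be a constraint.
\begin{enumerate}
\item\label{c1} If $\sim$ is strongly $W$-closed, it suffices for $W$.
\item\label{c2} If $\sim$ suffices for $W$, it is essentially $W$-closed.
\item\label{c3} If $\sim$ has bounded width, it suffices for $W$ if and only if it is essentially $W$-closed.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gdelta}
If the family $\{S_k\mid k\ge1\}$ suffices for a Borel condition $W$, then $W$ is $G_\delta$, i.e.\ a countable intersection of open sets.
\end{theorem}

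\paragraph*{Comments on the definitions and results}

Tolls can be {\bf rescaled}, so the bound $1$ in (C2) may be replaced with any positive constant. They may depend on $K$, and they will serve as discount rates.

The state $\top$ is an {\bf exit} for games that are over. By (C1), a finite path of finite toll that ends in $\top$ is labeled by a won word. Thus $\varphi(u)=\top$ only if $u$ is won. In particular, a certificate in a constraint maps every undecided run of $K$ to its class path.

The {\bf clock} counts colors, so it counts rounds if there are no silent edges. A game $\langle A,B,W\rangle$ of~\cite{LeRoux} with finite action sets and Borel $W$ is a one-state arena with $C=A\times B$. For such games, Theorem~\ref{thm:closed}.\ref{c1} extends the existence statement of Le Roux's theorem to randomized, $\eps$-optimal strategies.

{\bf Families} let the memory structure depend on the arena and on $\eps$. This is why Theorem~\ref{thm:gdelta} needs no common bound on the number of memory states.

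\section{Application to classes of winning conditions}\label{sec:appl}

The following example recovers, for the present arenas, the upper bound of~\cite{KMSTb}, with the same use of time windows.

\begin{example}\label{exa:buchi}
Let $W$ require infinitely many occurrences of a color $c$, and let $K\subseteq W$ be compact. By compactness, time can be cut into finite windows such that every run of $K$ has a $c$ in every window. Let the two states of $S_2$ record whether $c$ has occurred in the current window. Charge $0$ for the transitions that keep this record correctly, except those that close a window without $c$, and charge $\infty$ for all other transitions leaving $M$. This is a certificate, so $S_2$ suffices.
\end{example}

\paragraph*{A clock alone}

The clock suffices exactly for time-dependent versions of reachability and safety.

\begin{corollary}\label{cor:markov}
$S_1$ suffices for $W$ if and only if there are partitions $C=G_n\sqcup L_n\sqcup N_n$, for $n\ge1$ and with possibly empty parts, such that
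\begin{itemize}
\item if $n$ is the least index with $x_n\notin N_n$, then $x\in W\Leftrightarrow x_n\in G_n$;
\item the runs without such an index are all in $W$ or all outside.
\end{itemize}
\end{corollary}

\paragraph*{A clock and a fixed automaton}

Every deterministic finite automaton defines a constraint of bounded width, which relates the words of equal length that lead to the same state. Corollary~\ref{cor:sym} shows that no such automaton can replace the arena-dependent windows of Example~\ref{exa:buchi}.

\begin{corollary}\label{cor:sym}
A constraint of bounded width suffices for $W$ if and only if it suffices for $C^\omega\setminus W$. In this case $W$ is both $G_\delta$ and $F_\sigma$, and it is trivial if it is prefix-independent.
\end{corollary}

\paragraph*{Counting colors}

Le Roux showed that, in deterministic games, the multiset of the colors seen so far is enough for upward-closed Muller conditions. In stochastic games this class is exactly the right one.

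\begin{corollary}\label{cor:count}
Let $C$ be finite, let $\mathcal F$ be a family of non-empty subsets of $C$, and let $W$ consist of the runs whose set of infinitely recurring colors is in $\mathcal F$. Let $u\sim v$ if every color occurs equally often in $u$ and $v$. Then $\sim$ suffices for $W$ if and only if $\mathcal F$ is closed under supersets.
\end{corollary}

\paragraph*{Conjunctions}

Nothing is assumed below about why the given skeletons suffice. The proof uses both directions of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:conj}
Let $W$, $W'$ and $W_0,W_1,\dots$ be Borel.
\begin{enumerate}
\item If $S_k$ suffices for $W$ and $S_l$ for $W'$, then $S_{kl+k+l}$ suffices for $W\cap W'$.
\item For all $i\in\N$ let $\sim_i$ be a constraint that suffices for $W_i$, and such that the words won for $W_i$ form a union of classes. Then $\bigcap_i\sim_i$ suffices for $\bigcap_iW_i$.
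\end{enumerate}
\end{corollary}

The second assertion fails for pure strategies in deterministic turn-based games. Indeed, ``infinitely many $a$ or finitely many $c$'' is a parity condition, hence positional, and so is its variant with $b$ for $a$. Now let \pT{} wait on a loop of a fourth color and, whenever he likes, take a $c$-edge to a state from which \pO{} returns by $a$ or by $b$. She wins the conjunction by alternating. With a clock only, she would choose the same color at infinitely many times, and he can come at such times only.

\section{From certificates to strategies}\label{sec:suff}

This section proves that (\ref{m4}) implies (\ref{m1}) in Theorem~\ref{thm:main}. Time awareness is not needed here.

Fix an arena. For a real function $f$ on the edges leaving $q$, let $\val_q(f)$ be the value of the matrix game on $A_q\times B_q$ whose payoff is the expectation of $f$. The operator $\val_q$ is monotone and positively homogeneous, and it commutes with adding a constant. The next lemma is implicit in~\cite{Martin98,MS98}, and Martin's argument is recalled for completeness.

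\begin{lemma}\label{lem:martin}
Assume that the value of the arena exceeds $v>0$. There is a function $r$ from histories to $[0,1]$, equal to $v$ on the empty history, such that $H:=\{h\mid r(h)>0\}$ is closed under prefixes, all plays whose prefixes are in $H$ are winning, and $r(h)\le\val_q(e\mapsto r(he))$ for every history $h$ ending in $q$.
\end{lemma}

\begin{proof}
Consider the following game of perfect information. At a history $h$ ending in $q$, with a current \emph{promise} $\rho\in(0,1]$, player I names a function $f$ from the edges leaving $q$ to $[0,1]$ such that $\val_q(f)\ge\rho$. Player II answers with an edge $e$ such that $f(e)>0$, and the game continues at $he$ with promise $f(e)$. The game starts at the empty history with promise $v$, and I wins if the resulting play is winning. Both players always have a legal move. The game is Borel, hence determined~\cite[Theorem~20.5]{Kechris}.

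Suppose that II has a winning strategy $\tau$, and let $\eta>0$. We inductively call some histories \emph{tracked}, and attach to each of them a position consistent with $\tau$. The empty history is tracked, with the initial position. Let $h$ be tracked, of length $n$, ending in $q$, with promise $\rho$. Let $g(e)$ be the infimum of $f(e)$ over the legal $f$ that $\tau$ answers with $e$, where $\inf\emptyset:=1$. Then $\val_q(g)\le\rho$. Indeed, otherwise $f:=\max(g-\zeta,0)$ is legal for some $\zeta>0$, and the answer $e$ to it satisfies $g(e)\le f(e)=g(e)-\zeta$. If $g(e)<1$, declare $he$ tracked, by means of a legal $f$ that is answered with $e$ and satisfies $f(e)\le g(e)+\eta2^{-n-1}$. If $g(e)=1$, neither $he$ nor its extensions are tracked.

At each tracked history let \pT{} play optimally in the matrix game for $g$. Let $Z_n$ be the promise after $n$ rounds if the history is tracked, and $1$ otherwise. Against any \pO{} strategy we have $\mathbb E Z_{n+1}\le\mathbb E Z_n+\eta2^{-n-1}$. So the probability of ever being untracked is at most $v+\eta$. The plays that remain tracked are losing, so the value is at most $v+\eta$. This is false for small $\eta$.

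Therefore I has a winning strategy. Let $H$ consist of the histories that II can produce against it, let $r$ be the promise on $H$, and let $r$ be $0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $(\ref{m4})\Rightarrow(\ref{m1})$]
We may assume that the value is positive. Let $v>0$ be smaller than the value, let $\eta>0$, and take $r$ and $H$ from Lemma~\ref{lem:martin}. The tree $H$ is finitely branching and has no leaves, and $\col$ is continuous on plays. So the runs of its branches form a non-empty compact set $K\subseteq W$, and $\col(h)\in\Pref(K)$ for all $h\in H$. Take a certificate $(\kappa,\varphi)$ for $K$ in some $S\in\mathcal S$, rescaled so that the bound in (C2) is $\eta$. For $h\in H$ let $t(h)\le\eta$ be the toll of the path that $\varphi$ assigns to $\col(h)$.

For a state $q$ and $m\in M$ let
\[
F(q,m):=\sup\{r(h)\exp(t(h)-\eta)\mid h\in H\text{ ends in }q\text{ and }\varphi(\col(h))=m\},
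\]
where $\sup\emptyset:=0$, and let $F(q,\top):=1$. For $m\in M\cup\{\top\}$ and an edge $e$ with target $q'$, let $F_m(e):=F(q',m)$ if $e$ is silent. If $e$ has color $c$, let
\begin{equation}\label{eq:max}
F_m(e):=\max_{m'}\ \exp(-\kappa(m,c,m'))\,F(q',m'),
\end{equation}
where $m'$ ranges over the finitely many $c$-successors of $m$, including $\top$.

Let $h$ be one of the histories in the definition of $F(q,m)$. Then $F_m(e)\ge r(he)\exp(t(h)-\eta)$ for every edge $e$ leaving $q$. This is clear if $he\notin H$ or if $e$ is silent. Otherwise take $m'=\varphi(\col(he))$ and use $t(he)=t(h)+\kappa(m,c,m')$. Applying $\val_q$ and taking the supremum over $h$ gives
\begin{equation}\label{eq:sub}
F(q,m)\le\val_q(F_m).
\end{equation}

Define an $S$-strategy as follows. At $(q,m)$ it plays an optimal distribution of the matrix game for $F_m$, which can be chosen Dirac in a turn-based arena. After a colored edge it moves the memory to a fixed maximizer $m'$ in~(\ref{eq:max}). If this maximizer is $\top$, it follows an arbitrary transition of $S$ of the right color instead.

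Fix a \pT{} strategy. Along the play, consider the path of the maximizers. It coincides with the memory until it enters $\top$, where it then stays. Let $m^n$ be its state and $\Theta_n$ its toll after $n$ rounds, let $q^n$ be the state of the arena, and let $Z_n:=\exp(-\Theta_n)F(q^n,m^n)\in[0,1]$. By~(\ref{eq:sub}), and because $F_\top$ is constantly $1$, the process $(Z_n)$ is a submartingale. Moreover $Z_0\ge v\exp(-\eta)$. On losing plays $\Theta_n\to\infty$ by (C1), so $Z_n\to0$. The probability of winning is therefore at least $\mathbb E\lim Z_n\ge v\exp(-\eta)$, which is arbitrarily close to the value.
\end{proof}

\section{From strategies to certificates}\label{sec:nec}

This section completes the proof of Theorem~\ref{thm:main}. The implications $(\ref{m1})\Rightarrow(\ref{m2})$ and $(\ref{m3})\Rightarrow(\ref{m4})$ are immediate, and $(\ref{m2})\Rightarrow(\ref{m3})$ follows from Proposition~\ref{prop:nec}, in which the arena does not depend on the skeleton.

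\begin{proposition}\label{prop:nec}
For every non-empty compact $K\subseteq W$ there is a turn-based arena of value at least $1/2$ with the following property. If $S$ is a time-aware skeleton and some $S$-strategy guarantees more than $1/3$, then $K$ has a faithful certificate in $S$.
\end{proposition}

Informally, \pT{} spells out a run of $K$ while \pO{} holds a stake $y$, which is her chance of winning if he stops the game. He may change the stake by fair lotteries. He may also offer to exchange the current prefix and stake for another pair, and she has to choose without seeing which pair is the current one. A good strategy must then put a price on every prefix, and the tolls will be the decreases of this price.

\begin{proof}
If $W=C^\omega$, any turn-based arena will do: charge no tolls and map all non-empty words to $\top$. So assume that $\ew$ is undecided. Let $T_n$ be the finite set of the words of length $n$ in $\Pref(K)$, and let $U_n$ be the set of the undecided ones. The other words of $T_n$ are won.

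\medskip\noindent{\bf The arena.}
Choose a finite set $X_n$ of runs that meets $u^{-1}W$ for all $u\in T_n$, meets the complement of $u^{-1}W$ for all $u\in U_n$, and meets every non-empty difference $u^{-1}W\setminus v^{-1}W$ with $u,v\in U_n$. To \emph{output} a run is to enter an infinite path without choices that is colored by this run. For each $n$ there are the following final states.
\begin{itemize}
\item At $\win_n$, \pO{} chooses a run of $X_n$ to be output. At $\lose_n$, \pT{} does so.
\item At $\test_{n,x}$, where $x\in X_n$, \pO{} either outputs $x$ or lets a fair coin choose between $\win_n$ and $\lose_n$.
\end{itemize}
Let $\delta_n:=2^{-n-3}$, and let $Y_n$ be the set of the multiples of $\delta_n$ in $[0,1/2]$. The \emph{positions} of stage $n$ are the elements of $\Pi_n:=U_n\times Y_n$. Let $N_n:=|\Pi_n|/\delta_n^2$. For each $p=(u,y)\in\Pi_n$ and $0\le i\le N_n$ there is a state $(p,i)$, at which \pT{} has the actions below. The initial state is $((\ew,1/2),0)$.
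\begin{itemize}
\item \emph{Stop.} Go to $\win_n$ with probability $y$, and to $\lose_n$ otherwise.
\item \emph{Offer $(y',p')\in Y_n\times\Pi_n$}, if $i<N_n$. If $y'<y$, go to $\win_n$ with probability $(y-y')/(1-y')$. If $y'>y$, go to $\lose_n$ with probability $1-y/y'$. With the remaining probability go to the \emph{menu} state $(\{(u,y'),p'\},i)$. There \pO{} picks an element $p''$ of the unordered set, and the play moves to $(p'',i+1)$. To \emph{idle} is to offer $(y,p)$.
\item \emph{Test $x\in X_n$}, if $i=N_n$. Go to $\test_{n,x}$ with probability $y$ if $x\in u^{-1}W$, and with probability $2y$ if $x\notin u^{-1}W$. Otherwise go to $\lose_n$.
\item \emph{Advance by $c$}, if $i=N_n$ and $uc\in T_{n+1}$. Take an edge of color $c$, which leads to $((uc,y),0)$ if $uc\in U_{n+1}$ and to $\win_{n+1}$ otherwise.
\end{itemize}
All edges are silent, except for advancing and for outputting.

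\medskip\noindent{\bf The value is at least $1/2$.}
After an offer $(y',p')$ made at $(u,y)$, let \pO{} always pick $(u,y')$. The word of the current position is then the actual word, so she can win from $\win_n$. At $\test_{n,x}$ she outputs $x$ if this wins, and she tosses the coin otherwise. Give the states $((u,y),i)$ the worth $y$, a menu the stake that she will pick, $\win_n$ the worth $1$, $\lose_n$ the worth $0$, and a test the worth $1$ or $1/2$ according to her choice. The worth stays constant during an output. No move decreases its expectation, so it is a bounded submartingale. A play that never reaches a final state has its run in $K$. Thus every play whose worth has a positive limit is winning, and she wins with probability at least $1/2$.

\medskip\noindent{\bf Prices.}
Fix a time-aware skeleton $S$ and an $S$-strategy $\sigma$ with guarantee $\ell>1/3$. For $m\in M_n$ and $(u,y)\in\Pi_n$, start $\sigma$ at the state $((u,y),i)$ with memory $m$. Let $V^m_i(u,y)$ be the infimum, over the \pT{} strategies, of the probability that the colors produced from there form a run in $u^{-1}W$. Silent edges do not change the memory, and at $\lose_n$ \pT{} can output a run outside $u^{-1}W$. So stopping, idling, and offering $(y',(u,y'))$ give, respectively,
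\begin{equation}\label{eq:basic}
V^m_i(u,y)\le y,\qquad V^m_i\le V^m_{i+1},\qquad V^m_i(u,y)\le\frac{y}{y'}\,V^m_{i+1}(u,y')\quad\text{for }y<y'.
\end{equation}
The sum $\sum_{p\in\Pi_n}V^m_i(p)$ is non-decreasing in $i$ and lies in $[0,|\Pi_n|]$. If $\Pi_n\neq\emptyset$, the choice of $N_n$ thus yields an index $i(m)<N_n$ such that $V^m:=V^m_{i(m)+1}$ satisfies
\begin{equation}\label{eq:flat}
V^m(p)\le V^m_{i(m)}(p)+\delta_n^2\qquad\text{for all }p\in\Pi_n.
\end{equation}
Note that $V_0^m\le V^m\le V^m_{N_n}$.

For $u\in U_n$ we define by induction a memory state $\varphi(u)\in M_n$ and a \emph{price}
\[
b(u):=\min\{y\in Y_n\mid V^{\varphi(u)}(u,y)\ge\ell\}.
\]
Let $\varphi(\ew):=m_0$. Then $b(\ew)$ exists because $V_0^{m_0}(\ew,1/2)=\ell$. If $uc\in U_{n+1}$, let $\varphi(uc)$ be the memory of $\sigma$ after \pT{} advances by $c$ from $((u,b(u)),N_n)$ with memory $\varphi(u)$. Then
\begin{equation}\label{eq:level}
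\ell\le V^{\varphi(u)}_{N_n}(u,b(u))\le V_0^{\varphi(uc)}(uc,b(u))\le V^{\varphi(uc)}(uc,b(u)),
\end{equation}
so $b(uc)$ exists and $b(uc)\le b(u)$. The first inequality of~(\ref{eq:level}) holds for all $u\in U_n$, and all prices are at least $\ell$ by~(\ref{eq:basic}). The won words of $\Pref(K)$ are mapped to $\top$.

\medskip\noindent{\bf Faithfulness.}
Let $\varphi(u)=\varphi(v)=m\ne\top$. By time awareness $u$ and $v$ have the same length $n$. If their residuals differ, then up to symmetry some $x\in X_n$ lies in $u^{-1}W\setminus v^{-1}W$. Let $\theta$ be the probability that $\sigma$ outputs $x$ at $\test_{n,x}$ with memory $m$. Testing $x$ from $((u,b(u)),N_n)$ and from $((v,b(v)),N_n)$ gives
\[
\ell\le b(u)\,\frac{1+\theta}2\le\frac{1+\theta}4\qquad\text{and}\qquad\ell\le2b(v)\,\frac{1-\theta}2\le\frac{1-\theta}2 .
\]
Hence $4\ell+2\ell\le2$, which contradicts $\ell>1/3$.

\medskip\noindent{\bf Exchanging prefixes.}
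We claim the following.
\begin{quote}
$(*)$ Let $u,v\in U_n$ with $\varphi(u)=\varphi(v)=m$, and let $y\in Y_n$ with $y\ge b(u)$. From $((u,y),0)$ with memory $m$, \pT{} can reach $((v,b(v)),N_n)$ by silent edges with probability at least $1-2(y-b(u))-7\delta_n$.
\end{quote}
Write $\delta=\delta_n$, $i=i(m)$ and $a:=b(u)-2\delta$. This $a$ is in $Y_n$ and is positive, since $2\delta\le1/4<\ell$. By minimality of the price, $V^m(u,a+\delta)<\ell$. Using~(\ref{eq:flat}), then~(\ref{eq:basic}), and then $a+\delta\le1/2$, we obtain
\[
V^m(u,a)\le\delta^2+\frac a{a+\delta}\,\ell\le\delta^2+(1-2\delta)\ell\le\ell-\frac\delta3 .
\]
So the positions $p:=(u,a)$ and $p':=(v,b(v))$ satisfy $V^m(p)\le V^m(p')-\delta/3$.

Let $\theta$ be the probability that $\sigma$ picks $p$ at the menu $(\{p,p'\},i)$ with memory $m$. From $(p',i)$, \pT{} reaches this menu with certainty by offering $(b(v),p)$. Since $u$ and $v$ have the same residual,
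\[
V^m(p')-\delta^2\le V^m_i(p')\le\theta V^m(p)+(1-\theta)V^m(p')\le V^m(p')-\frac{\theta\delta}3 .
\]
Thus $\theta\le3\delta$. Now, from $((u,y),0)$, let \pT{} idle until index $i$, offer $(a,p')$, and idle again until index $N_n$. The offer leads to the same menu, with the same memory, except with probability $(y-a)/(1-a)\le2(y-b(u))+4\delta$. At the menu $\sigma$ picks $p'$, except with probability $\theta$. This proves $(*)$.

\medskip\noindent{\bf Tolls.}
For a transition $(m,c,m')$ of $S$ let
\[
\kappa(m,c,m'):=\min\{b(u)-b(uc)\mid uc\in\Pref(K),\ \varphi(u)=m,\ \varphi(uc)=m'\}.
\]
The set is finite by time awareness, and $\min\emptyset:=\infty$. For $m\in M$, let $\kappa(m,c,\top)$ be $0$ if $\varphi(u)=m$ and $\varphi(uc)=\top$ for some $uc\in\Pref(K)$, and $\infty$ otherwise. By telescoping, the path of each run of $K$ has toll at most $b(\ew)\le1/2$. So (C2) holds.

To prove (C1), let $m_0,m_1,\dots$ be a path of finite toll, labeled by $x$, and let $\kappa_n:=\kappa(m_n,x_{n+1},m_{n+1})$. Whenever $m_n\neq\top$, choose a word $u_n\in U_n$ that witnesses $\kappa_n$ in the definition above. Thus $\varphi(u_n)=m_n$ and $\varphi(u_nx_{n+1})=m_{n+1}$. By induction and faithfulness, $u_n$ and $x_{\le n}$ have the same residual. If the path first enters $\top$ at time $n+1$, then $u_nx_{n+1}$ is won, so $x\in W$.

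Otherwise $\kappa_j=b(u_j)-b(u_jx_{j+1})$ for all $j$. From $((u_j,b(u_j)),N_j)$ with memory $m_j$, let \pT{} advance by $x_{j+1}$. By definition of $\varphi$ the memory becomes $m_{j+1}$. Then let him apply $(*)$ to $u_jx_{j+1}$ and $u_{j+1}$. He arrives at $((u_{j+1},b(u_{j+1})),N_{j+1})$ with memory $m_{j+1}$, except with probability at most $2\kappa_j+7\delta_{j+1}$. Choose $n$ such that $\sum_{j\ge n}(2\kappa_j+7\delta_{j+1})<\ell$. By repeating this from $j=n$ on, he produces the run $x_{>n}$ with probability greater than $1-\ell$. Since $V^{m_n}_{N_n}(u_n,b(u_n))\ge\ell$, this run is in $u_n^{-1}W$. Hence $x\in W$.
\end{proof}

Three comments on this proof are in order. First, the long silent phases are there to handle randomization: they yield~(\ref{eq:flat}), which prevents \pO{} from blocking exchanges by choosing noisily. Second, a clock that also counts silent rounds would not help her, because the states $(p,i)$, the menus and the tests determine the number of elapsed rounds. Third, chance can be traded for concurrency. All probabilities above are rational, and a lottery with denominator $d$ can be replaced with a silent round in which both players name a residue modulo $d$ and the sum selects the outcome. Each player can impose the original distribution by playing uniformly. So the criterion is also necessary for concurrent arenas without chance moves.

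\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Let $K$ be a non-empty compact subset of the intersection. By Theorem~\ref{thm:main} it has a certificate for each of the conditions, and it is enough to combine them.

1. Take the product of the two skeletons, each with its state $\top$. At each time there are $kl+k+l$ pairs other than $(\top,\top)$. Identify them with the states of $S_{kl+k+l}$, and identify $(\top,\top)$ with $\top$. Charge each product transition the average of its two tolls, charge all other transitions $\infty$, and pair the two maps $\varphi$.

2. Let $\kappa_i$ be the $i$-th toll function, changed to $0$ on the transitions that enter a class of words won for $W_i$. The class path of a run of $K$ has $\kappa_i$-toll at most $1$, because it agrees with the certified path until the word is won. A run whose class path has finite $\kappa_i$-toll is in $W_i$: either it has a won prefix, or its toll was not changed. Each transition of $\bigcap_i\sim_i$ induces one of every $\sim_i$. Charge it $\sum_i2^{-i-1}\kappa_i$, charge $\infty$ for entering $\top$, and map words to their classes.
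\end{proof}

\section{Comparison with the closedness conditions}\label{sec:closed}

This section proves Theorem~\ref{thm:closed} and Corollaries~\ref{cor:markov} and~\ref{cor:count}. From now on games appear only through Theorem~\ref{thm:main}. The first proof reuses Le Roux's application of K\"onig's Lemma.

\begin{proof}[Proof of Theorem~\ref{thm:closed}.\ref{c1}]
Let $K\subseteq W$ be non-empty and compact, and map its prefixes to their classes. Charge $0$ for entering a class that meets $\Pref(K)$, and $\infty$ for all other transitions that leave a class. A path of finite toll is the class path of a run $x'$ such that each $x'_{\le j}$ is equivalent to some $u_j\in\Pref(K)$. By K\"onig's Lemma there is $x\in K$ such that each $x_{\le n}$ is a prefix of some $u_j$, say $u_j=x_{\le n}\gamma$. By strong $W$-closedness, $x'\in W$.
\end{proof}

The next proof uses two classical facts about $\{0,1\}^\omega$. A Borel set that is invariant under finite changes is meager or comeager~\cite[Theorem~8.47]{Kechris}. For every comeager set there are a sequence $z^*$ and a partition of the indices into finite intervals $I_0,I_1,\dots$ such that the set contains every sequence that agrees with $z^*$ on infinitely many $I_j$~\cite[Theorem~2.2.4]{BJ}. It also uses the \emph{Schreier sets}, i.e.\ the empty set and the finite $J\subseteq\N$ with $|J|\le\min J$. They form a compact subset of $2^\N$.

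\begin{proof}[Proof of Theorem~\ref{thm:closed}.\ref{c2}]
Let $u\sim v$ be undecided, and let $K$ consist of a winning extension of each. A faithful certificate for $K$ maps both words to their common class, so they have the same residual.

Suppose now that undecided runs $x\in W$ and $x'\notin W$ have equivalent prefixes of lengths $0=n_0<n_1<\cdots$, and cut both runs into blocks at these lengths. For $z\in\{0,1\}^\omega$, let $x^z$ take its $i$-th block from $x$ if $z_i=0$, and from $x'$ otherwise. By induction and by the previous paragraph, the prefixes of length $n_i$ of $x^z$, $x$ and $x'$ are equivalent and have the same residual. So all $x^z$ are undecided, and the Borel set $Z:=\{z\mid x^z\in W\}$ is invariant under finite changes. It contains $0^\omega$ but not $1^\omega$. For any toll function, the class path of $x^z$ has toll $\sum_i\kappa_i(z_i)$, where $\kappa_i(0)$ and $\kappa_i(1)$ are the tolls of the $i$-th blocks on the class paths of $x$ and $x'$.

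If $Z$ is comeager, take $z^*$ and $(I_j)$ for $Z$. Let $z$ agree with $z^*$ on the intervals of even index and be $1$ elsewhere, and define $z'$ likewise with odd indices. A certificate for $\{x^z,x^{z'}\}\subseteq W$ satisfies $\sum_i\kappa_i(1)\le2$. So $x'\in W$ by (C1), a contradiction.

If $Z$ is meager, take $z^*$ and $(I_j)$ for its complement. For $J\subseteq\N$, let $z(J)$ agree with $z^*$ on the $I_j$ with $j\in J$ and be $0$ elsewhere. Then $z(J)\in Z$ if and only if $J$ is finite. Take a certificate for the compact set of the $x^{z(J)}$ with $J$ a Schreier set, and let $\lambda_j:=\sum_{i\in I_j}\kappa_i(z^*_i)$. Then $\sum_i\kappa_i(0)\le1$, and $\lambda_n+\dots+\lambda_{2n-1}\le1$ for all $n\ge1$. So $\liminf_j\lambda_j=0$, and $\sum_{j\in J}\lambda_j$ is finite for some infinite $J$. The losing run $x^{z(J)}$ then has finite toll, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}.\ref{c3}]
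One direction has just been proved. For the other, let $\sim$ be essentially $W$-closed, with at most $k$ classes of each length. We may assume that $W$ is non-trivial. Call a class $m$ \emph{live} if it contains undecided words, and let $R(m)$ be their common residual. Call a transition $(m,c,m')$ between classes \emph{live} if $m$ is live and $c^{-1}R(m)$ is neither empty nor $C^\omega$. By induction, the paths made of live transitions are exactly the class paths of the undecided words and runs. Write $m\rightsquigarrow m'$ if live transitions lead from $m$ to $m'$. For an undecided run $x$, let its \emph{ideal} be
\[
I(x):=\{m\mid m\rightsquigarrow[x_{\le n}]\text{ for some }n\}.
\]

Runs that meet infinitely often have the same ideal. Among any $k+1$ runs, two meet infinitely often, so there are at most $k$ ideals. If $I(x)=I(x')$, a live path can go back and forth forever between the class paths of $x$ and $x'$. Its label is undecided and meets both runs infinitely often, so $x\in W\Leftrightarrow x'\in W$. We may thus speak of \emph{losing} ideals.

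Let $I=I(x)$ be losing. Ideals are closed under $\rightsquigarrow$-predecessors, so a late enough class $m_I$ on the class path of $x$ belongs only to ideals that include $I$. Let $Z_I:=\{m\in I\mid m_I\rightsquigarrow m\}$. Along a live path, the times spent in $Z_I$ form an interval. For an undecided run $x'$, this interval is infinite if $I(x')=I$. Conversely, if it is infinite then $I(x')\subseteq I$ and $m_I\in I(x')$, so $I(x')=I$.

Let $K\subseteq W$ be non-empty and compact. Say that a run of $K$ \emph{is in $Z_I$ at time $t$} if its prefix of length $t$ is undecided and has its class in $Z_I$. By the above, such times form a finite interval. For fixed $t$ and increasing $t'\ge t$, the runs of $K$ that are in $Z_I$ at both $t$ and $t'$ form decreasing closed sets with empty intersection. By compactness, one of these sets is empty. Iterating this yields an infinite set of \emph{checkpoints} for $I$, such that each run of $K$ is in $Z_I$ at no more than one checkpoint.

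Charge a live transition leaving a class $m$ of length $t$ the number of losing ideals $I$ such that $m\in Z_I$ and $t$ is a checkpoint for $I$. Charge $0$ for $(m,c,\top)$ if $m$ is live and $c^{-1}R(m)=C^\omega$. Charge $\infty$ for all other transitions that leave a class. Map the undecided prefixes of $K$ to their classes and the won ones to $\top$. The runs of $K$ pay at most $k$. A path of finite toll either enters $\top$ with a won word, or is live forever. In the second case its ideal is not losing, since it would otherwise pay at almost all checkpoints of that ideal. Dividing the tolls by $k$ gives a certificate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
The skeleton $S_1$ is the constraint of having equal length, so Theorem~\ref{thm:closed}.\ref{c3} applies. If $W$ has the stated form, all undecided words of length $n$ lie in $N_1\cdots N_n$, and essential $W$-closedness follows. Conversely, assume essential $W$-closedness. If $W$ is trivial, take $G_1=C$ or $L_1=C$. Otherwise, as long as there are undecided words of length $n-1$, let $R$ be their common residual, and put $c$ in $G_n$, $L_n$ or $N_n$ according to whether $c^{-1}R$ is full, empty, or neither. Any remaining partitions are arbitrary. The undecided runs are then the elements of $N_1N_2\cdots$, and any two of them meet infinitely often.
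\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
If $x$ and $x'$ are related as in the definition of strong closedness, every color that recurs infinitely often in $x$ does so in $x'$. So $\sim$ is strongly $W$-closed when $\mathcal F$ is closed under supersets, as observed in~\cite{LeRoux}, and Theorem~\ref{thm:closed}.\ref{c1} applies.

Conversely, suppose that $\sim$ suffices although $F\subseteq G$, $F\in\mathcal F$ and $G\notin\mathcal F$. Then all words are undecided. Let the words $a$ and $b$ list the colors of $F$ and of $G$, respectively. Let $K\subseteq W$ consist of the infinite concatenations of blocks $a$ and $b$ in which the indices of the $b$-blocks form a Schreier set, and take a certificate for $K$. Let $\alpha(i,j)$ and $\beta(i,j)$ be the tolls for reading $a$ and $b$, respectively, from the class of $a^jb^i$. Since $a^jb^na^\omega\in K$ for $j\ge n$,
\[
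\sum_{j\ge n}\alpha(n,j)\le1\quad\text{for all }n,\qquad\sum_{i<n}\beta(i,j)\le1\quad\text{for all }j\ge n .
\]
So the numbers $\beta_i:=\liminf_j\beta(i,j)$ have sum at most $1$. Choose $j_0<j_1<\cdots$ such that $\beta(i,j_i)\le\beta_i+2^{-i}$ and $\sum_{j\ge j_i}\alpha(i+1,j)\le2^{-i}$. The run $a^{j_0}ba^{j_1-j_0}b\cdots$ is losing and its class path has finite toll, which contradicts (C1).
\end{proof}

\section{A clock with finite memory}\label{sec:finite}

This section proves Theorem~\ref{thm:gdelta} and Corollary~\ref{cor:sym}. It relies on a theorem of Hurewicz~\cite[Theorem~21.18]{Kechris}: if a Borel subset $W$ of a Polish space is not $G_\delta$, the space contains a Cantor set $P$ such that $P\cap W$ is countable and dense in $P$. The compact set built below allows many switches between the runs of $P\cap W$. Finitely many memory states cannot keep track of how many switches are left, and this will make infinitely many of them affordable.

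\begin{proof}[Proof of Theorem~\ref{thm:gdelta}]
Suppose that $W$ is not $G_\delta$. Take $P$ as above, and write $D:=P\cap W=\{d_0,d_1,\dots\}$. Both $D$ and $P\setminus D$ are dense in $P$, so all runs of $P$ are undecided. For each $t$, choose a finite $D_t\subseteq D$ in which every word of length $t$ in $\Pref(P)$ has at least two extensions.

\medskip\noindent{\bf The compact set.}
A \emph{switch at time $t$} turns a run $x$ into $x_{\le t}d_{>t}$, where $d\in D_t$ is such that $d_{\le t}$ and $x_{\le t}$ have the same residual. The result is in $W$. Let $X(x,n,t)$ be the set of the runs obtained from $x$ by at most $n$ switches, at increasing times that are at least $t$.

Note that a set made of a run $x$ and, for each $t'$, of a compact set of runs extending $x_{\le t'}$, is compact. Grouping runs by the time of their first switch thus shows, by induction on $n$, that $X(x,n,t)$ is compact. For the same reason $K:=\bigcup_nX(d_0,n,n)\subseteq W$ is compact. By Theorem~\ref{thm:main} it has a faithful certificate $(\kappa,\varphi)$ in some $S_k$.

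\medskip\noindent{\bf A potential on finitely many types.}
For $u\in\Pref(K)$, let $\pi(u)\in[0,1]$ be the supremum of the tolls paid after $u$ by the runs of $K$ that extend $u$. If $u'\in\Pref(K)$ extends $u$, then $\pi(u)$ is at least the toll paid between $u$ and $u'$ plus $\pi(u')$. So for $x\in K$ the limit $\pi(x):=\lim_t\pi(x_{\le t})$ exists, and for all $t$
\begin{equation}\label{eq:pot}
(\text{toll paid by }x\text{ after time }t)+\pi(x)\le\pi(x_{\le t}).
\end{equation}

Fix a non-principal ultrafilter on $\N$, and let $x\in K$ be undecided, so that its path avoids $\top$. The \emph{type} of $x$ is the $j\in\{1,\dots,k\}$ such that $\{t\mid\varphi(x_{\le t})=(t,j)\}$ is in the ultrafilter. The paths of two runs of the same type coincide at infinitely many times. Say that $x$ has \emph{credit} $n$ if $X(x,n,t)\subseteq K$ for some, hence all larger, $t$. The run $d_0$ has every credit.

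Let $\Phi_n(j)$ be the infimum of $\pi(x)$ over the undecided $x\in K$ of type $j$ and credit $n$, where $\inf\emptyset:=2$. This is non-decreasing in $n$, and its limit $\Phi(j)$ lies in $[0,1]\cup\{2\}$. Since there are finitely many types, the convergence is uniform.

\medskip\noindent{\bf A losing run of finite toll.}
We construct times $0=t_0<t_1<\cdots$, runs $y^i\in D$, and undecided runs $x^i\in K$ of types $j_i$, such that
\begin{itemize}
\item $x^i_{>t_i}=y^i_{>t_i}$, and the words $x^i_{\le t_i}$ and $y^i_{\le t_i}$ have the same residual;
\item $\Phi(j_i)\le1$, and $y^i\ne d_{i-1}$ if $i\ge1$.
\end{itemize}
Let $\lambda_i$ denote the toll paid by $x^i$ after time $t_i$. Start with $x^0=y^0=d_0$.

Given the objects of index $i$, let $\eta:=2^{-i-2}$ and choose $n$ such that $\Phi_n\ge\Phi-\eta$ on all types. Since $\Phi_{n+1}(j_i)\le\Phi(j_i)\le1$, some undecided $x\in K$ has type $j_i$, credit $n+1$, and $\pi(x)<\Phi(j_i)+\eta$. Choose $t=t_{i+1}>t_i$ such that $\varphi(x_{\le t})=\varphi(x^i_{\le t})$, and so large that
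\[
X(x,n+1,t)\subseteq K,\qquad\pi(x_{\le t})<\Phi(j_i)+\eta,\qquad y^i_{\le t}\text{ is not a prefix of }d_{i-1}\ \text{ (if }i\ge1).
\]
By faithfulness, $x_{\le t}$ has the same residual as $x^i_{\le t}$, hence as $y^i_{\le t}$. Choose $y^{i+1}\in D_t$ that extends $y^i_{\le t}$ and differs from $d_i$, and let $x^{i+1}:=x_{\le t}\,y^{i+1}_{>t}$. This run comes from $x$ by a switch at time $t$, so it is in $K$. It is undecided because $y^{i+1}$ is, and it has credit $n$. By~(\ref{eq:pot}),
\[
\lambda_{i+1}+\Phi(j_{i+1})\le\lambda_{i+1}+\pi(x^{i+1})+\eta\le\pi(x_{\le t})+\eta\le\Phi(j_i)+2^{-i-1}.
\]
The right-hand side is less than $2$, so $\Phi(j_{i+1})\le1$. This completes the construction, and summing the inequalities shows that $\sum_i\lambda_i$ is finite.

For each $i$, follow the path of $x^i$ from time $t_i$ to time $t_{i+1}$. These pieces fit together by the choice of $t_{i+1}$, and they form a path of toll at most $\sum_i\lambda_i$. Its label $y$ agrees with $y^i$ up to time $t_{i+1}$, for every $i$. Hence $y$ is in the closed set $P$ and differs from every $d_i$. So $y\notin W$, which contradicts (C1).
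\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Essential closedness is the same property for $W$ and for its complement, so the equivalence follows from Theorem~\ref{thm:closed}.\ref{c3}. If there are at most $k$ classes of each length, numbering them turns every strategy for the constraint into an $S_k$-strategy. By Theorem~\ref{thm:gdelta}, both $W$ and its complement are then $G_\delta$. If $W$ were prefix-independent and non-trivial, both would also be dense, against the Baire category theorem.
\end{proof}

\section{Tightness results}\label{sec:tight}

This section shows that the one-way implications of Theorems~\ref{thm:closed} and~\ref{thm:gdelta} cannot be reversed, and that finite branching is needed. Proposition~\ref{prop:ladder} also shows that tolls cannot be restricted to $0$ and $\infty$.

\begin{proposition}\label{prop:ladder}
There are a Borel condition $W$ and a constraint that suffices for $W$ without being strongly $W$-closed. Moreover, for some compact $K\subseteq W$, every certificate in this constraint uses positive finite tolls.
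\end{proposition}

\begin{proof}
Let $C=\{0,1,2\}$ and $W:=\{0^\omega\}\cup0^*1^+2\,C^\omega$. Let two words be equivalent if they have the same length and the same residual. There are four residuals. The undecided runs are $0^\omega$, which is winning, and the $0^n1^\omega$, which are losing and do not meet $0^\omega$ infinitely often. So the constraint suffices by Theorem~\ref{thm:closed}.\ref{c3}. It is not strongly $W$-closed, since $0^n1\sim1^{n+1}$ for all $n$.

Let $K:=\{0^\omega\}\cup\{0^n1^n20^\omega\mid n\ge1\}$. Every transition on the class path of $001^\omega$ is used by an undecided prefix of $K$, so it has finite toll. By (C1), these tolls have an infinite sum.
\end{proof}

\begin{proposition}
There are a non-trivial prefix-independent Borel condition $W$ and a $W$-closed constraint that does not suffice for $W$.
\end{proposition}

\begin{proof}
Let $C=\{0,1\}$, let $W$ require finitely many occurrences of $1$, and take the constraint of Corollary~\ref{cor:count}, which does not suffice. Two runs that meet infinitely often have the same number of occurrences of $1$, so the constraint is $W$-closed.
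\end{proof}

\begin{proposition}
There is a closed, hence $G_\delta$, condition for which $\{S_k\mid k\ge1\}$ does not suffice.
\end{proposition}

\begin{proof}
Let $C=\{0,1\}$ and $W:=\{0^\omega\}\cup\{0^n1^n0^\omega\mid n\ge1\}$, which is compact. The words $0^{t-j}1^j$ with $1\le j\le t/2$ are undecided and have distinct residuals. So $K=W$ has no faithful certificate in any $S_k$.
\end{proof}

Finally, finite branching cannot be dropped. A clock suffices for reachability by Corollary~\ref{cor:markov}. However, if \pT{} may have infinitely many actions, there is a turn-based reachability game of value $1$ in which all strategies with a clock and finite memory guarantee $0$~\cite[Theorem~2]{KMSTr}.

\paragraph*{Limitations and open questions}

The necessity of the criterion is proved for time-aware skeletons, with silent edges at which the memory is not updated. I do not know whether the criterion remains necessary if all edges must be colored, or if the $k$ memory states may be updated at every round. Randomized memory updates are not covered, and the negative results say nothing about finite arenas or Markov decision processes. Lastly, Theorem~\ref{thm:main} is not an algorithm. It is natural to ask whether the criterion is decidable when $W$ is $\omega$-regular and the constraint is $2$-tape regular in the sense of~\cite{LeRoux}.

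\begin{thebibliography}{99}

\bibitem{BJ} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{BF68} D.~Blackwell and T.~S. Ferguson. The Big Match. \emph{Annals of Mathematical Statistics}, 39:159--163, 1968.

\bibitem{BBL} B.~Bordais, P.~Bouyer, and S.~Le Roux. From local to global determinacy in concurrent graph games. arXiv:2107.04081, 2021.

\bibitem{Bose} S.~Bose, R.~Ibsen-Jensen, D.~Purser, P.~Totzke, and P.~Vandenhove. The power of counting steps in quantitative games. arXiv:2406.17482, 2024.

\bibitem{BORV} P.~Bouyer, Y.~Oualhadj, M.~Randour, and P.~Vandenhove. Arena-independent finite-memory determinacy in stochastic games. In \emph{CONCUR}, 2021.

\bibitem{CO} A.~Casares and P.~Ohlmann. Characterising memory in infinite games. arXiv:2209.12044, 2022.

\bibitem{DM} M.~Dantam and R.~Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. arXiv:2606.19324, 2026.

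\bibitem{HIN} K.~A. Hansen, R.~Ibsen-Jensen, and A.~Neyman. Stochastic games with limited public memory. arXiv:2505.02623, 2025.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KMST19} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. B\"uchi objectives in countable MDPs. arXiv:1904.11573, 2019.

\bibitem{KMSTr} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. Strategy complexity of reachability in countable stochastic 2-player games. arXiv:2203.12024, 2022.

\bibitem{KMSTb} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. Strategy complexity of B\"uchi and transience objectives in concurrent stochastic games. arXiv:2404.15483, 2024.

\bibitem{LeRoux} S.~Le Roux. Time-aware uniformization of winning strategies. arXiv:1907.05128, 2019.

\bibitem{MS98} A.~Maitra and W.~Sudderth. Finitely additive stochastic games with Borel measurable payoffs. \emph{International Journal of Game Theory}, 27:257--267, 1998.

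\bibitem{Martin98} D.~A. Martin. The determinacy of Blackwell games. \emph{Journal of Symbolic Logic}, 63:1565--1581, 1998.

\bibitem{MM} R.~Mayr and E.~Munday. Strategy complexity of mean payoff, total payoff and point payoff objectives in countable MDPs. arXiv:2107.03287, 2021.

\bibitem{Ohlmann} P.~Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. \emph{TheoretiCS}, 2, 2023.

\end{thebibliography}

\end{document}
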